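# The exact cost of unknown nuisance parameters in change-point estimation for the mean of Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one change in the mean of $n$ independent $d$-variate Gaussian observations, with the Mahalanobis size of the change bounded away from $0$ and $\infty$ and its relative location bounded away from $0$ and $1$. When the nuisance parameters are known, the law of the change-point mle reaches its limit geometrically fast, in any dimension. We show that when the means and the covariance matrix are unknown and unrestricted, the best uniform total variation rate for any estimator is $\min(d/n,1)$. For every sequence of dimensions, we find the asymptotically exact local minimax loss in the probability of hitting the change-point. The mle attains it whenever it exists. If $d/n$ stays below one, the law of the mle is within $O(1/n)$ of the univariate limit law for an explicit, reduced amount of change. If $n-d\to\infty$ and $n-d=o(n)$, this description persists, in the sense of weak convergence, when $n-d$ exceeds an explicit multiple of $\log\log n$. Below that threshold the mle escapes to the ends of the sample.

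## 1. Introduction

An interval for the time at which a series changed is only as reliable as the distribution theory behind it. For an abrupt change in mean, that theory is usually developed with the means and the covariance matrix known, and then applied with estimates in their place. It is natural to ask what the substitution costs, and whether a better estimator could avoid the cost.

Hinkley (1970) identified the limit of the centered maximum likelihood estimate (mle) as the maximizer of a two-sided random walk. Hinkley (1972) showed that estimating a fixed number of nuisance parameters leaves this limit unchanged. Fotopoulos, Jandhyala and Khapalova (2010), henceforth FJK, observed that with known parameters the multivariate Gaussian problem reduces to a univariate one. Using a result of Borovkov (1999), they also gave a geometric bound on the total variation distance to the limit. For estimated parameters they relied on Hinkley's equivalence and on simulation. The simulated distances were noticeably larger than with known parameters, and larger in two dimensions than in one.

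Earlier optimality results are of first order. Hu and Rukhin (1995) bounded the limiting maximal error probability from below and showed that the mle attains the bound. Verzelen et al. (2023) determined localization rates up to constants. In growing dimension, random walk limits were obtained for least squares estimators by Bai (2010) and Bhattacharjee, Banerjee and Michailidis (2017), and under sparsity by Kaul et al. (2021). Wang and Shao (2020) treated a U-statistic estimator in a regime where the noise from estimating the means dominates. These limit theorems do not cover the mle with an unrestricted covariance matrix. We know of no earlier sharp rate in Hinkley's equivalence, and of no exact lower bound for the cost of the nuisance parameters.

This article supplies both, for a change of nondegenerate size in the interior of the sample. The geometric rate must be replaced by $d/n$, whatever estimator is used, so Hinkley's equivalence is uniformly attainable exactly when $d=o(n)$. The reduction to one dimension extends much further, provided that the amount of change is suitably reduced.

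Several ingredients are borrowed. The reduced amount of change has the form of the Deev–Raudys formula for Fisher's discriminant [see Raudys and Young (2004)]. Reduction by the triangular group, followed by a prior that weights coordinates unequally, is the method of Giri and Kiefer (1964) for Hotelling's test. Slowly varying priors are standard in second-order minimax theory [Bickel (1981)]. Iterated logarithms are familiar in change detection [Liu, Gao and Samworth (2021)].

Section 2 fixes notation and recalls the known-parameter case. Section 3 states the results, which are proved in Appendices A–C. Section 4 compares them with the simulations of FJK, and Section 5 is a discussion.

## 2. Distribution of the mle

Let $Y_1,\dots,Y_n$ be independent, with law $N_d(\mu_1,\Sigma)$ for $i\le\tau$ and $N_d(\mu_2,\Sigma)$ for $i>\tau$, where $\Sigma$ is positive definite. Put
$$\eta^2=(\mu_2-\mu_1)'\Sigma^{-1}(\mu_2-\mu_1),\qquad m_t=t(n-t)/n,\qquad m=m_\tau .$$
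Let $W$ be a two-sided standard Brownian motion, and define
$$\xi(\eta)=\arg\max_{j\in\mathbb Z}\{W(j)-\eta|j|/2\}.$$
With known parameters, the centered mle is within total variation distance $4\exp\{-\eta^2\min(\tau,n-\tau)/8\}$ of $\xi(\eta)$ [FJK, (3.3)].

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The classical ladder formula [Feller (1971), Chapter XII] gives
$$w(a):=P\{W(j)<aj\text{ for all }j\ge1\}=e^{\ell(a)},\qquad \ell(a)=-\sum_{j\ge1}j^{-1}\bar\Phi(a\sqrt j).$$
Hence $p(\eta):=P\{\xi(\eta)=0\}=w(\eta/2)^2$. This function increases from $p(0)=0$, and $p'>0$ on $(0,\infty)$. We do not use the closed form of FJK for the other atoms, since its derivation assigns the exponential law of a Brownian maximum to the maximum of a random walk.

From now on $\mu_1,\mu_2$ and $\Sigma$ are unknown. Let $\hat\Sigma_t$ be the pooled covariance estimate, with divisor $n$, for a split at $t$. For $d\le n-2$ the mle is
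$$\hat\tau=\arg\min_{1\le t<n}|\hat\Sigma_t|.$$
Our results involve the *effective amount of change* $\eta_*\ge0$ and a constant $\kappa$:
$$\eta_*^2=\eta^2\,\frac{\{1-(d-1)/n\}_+}{1+(d-1)/(m\eta^2)},\qquad \kappa(\eta)=\frac{\eta\,p(\eta)}8\sum_{j\ge1}\sqrt j\,\varphi(\eta\sqrt j/2).\tag{2.1}$$

## 3. Asymptotic theory under unknown parameters

### 3.1. The distribution of the mle

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$. As $n\to\infty$, uniformly over $\varepsilon\le\tau/n\le1-\varepsilon$, $\varepsilon\le\eta\le1/\varepsilon$ and $1\le d\le(1-\varepsilon)n$,*

(i) $d_{\rm TV}(\hat\tau-\tau,\xi(\eta_*))=O(1/n)$;

(ii) $P(\hat\tau=\tau)=p(\eta_*)-\kappa(\eta)/m+o(d/n)$.

### 3.2. A lower bound for all estimators

Fix $\lambda\in(0,1)$, $\eta_0>0$ and a sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/4}$. Let $\Theta_n$ consist of all $(\tau,\mu_1,\mu_2,\Sigma)$ with $|\tau/n-\lambda|\le\varepsilon_n$ and $|\eta-\eta_0|\le\varepsilon_n$. Put
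$$\Delta_n=p(\eta)-p(\eta_*)+\kappa(\eta)/m,\quad\text{evaluated at }\eta=\eta_0,\ m=\lambda(1-\lambda)n .$$
Infima below are over all estimators, including randomized ones and ones that use $\lambda$ and $\eta_0$.

**Theorem 3.2.** *For every sequence of dimensions $d=d_n\ge1$,*
$$\inf_{\tilde\tau}\sup_{\Theta_n}\{p(\eta)-P(\tilde\tau=\tau)\}=(1+o(1))\Delta_n .$$
*If $d\le n-2$, the mle attains this value. Moreover,*
$$\inf_{\tilde\tau}\sup_{\Theta_n}d_{\rm TV}(\tilde\tau-\tau,\xi(\eta))\asymp\min(d/n,1).$$

For fixed $d$, expanding $\eta_*$ shows that the unavoidable loss is asymptotic to
$$\frac{\kappa(\eta)}m+(d-1)\frac{\eta\,p'(\eta)}2\Big(\frac1n+\frac1{m\eta^2}\Big).\tag{3.1}$$
Thus a geometric rate is impossible even for $d=1$. If $d/n$ tends to a limit in $(0,1)$, the best uniformly attainable hit probability is $p(\eta_*)+o(1)$. If $\liminf d/n\ge1$, it tends to zero.

### 3.3. Dimension close to the sample size

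**Theorem 3.3.** *Let $\eta>0$ be fixed and $\tau/n\to\lambda\in(0,1)$. Suppose that $k=n-1-d$ satisfies $k\to\infty$ and $k=o(n)$. Put*
$$s=\lambda(1-\lambda)\eta^2,\qquad c_*=\frac2{\log(1+s)-s/(1+s)} .$$

(i) *If $\liminf k/\log\log n>c_*$, then $\eta_*^2(\hat\tau-\tau)$ converges in law to $\arg\max_{z\in\mathbb R}\{W(z)-|z|/2\}$.*

(ii) *If $\limsup k/\log\log n<c_*$, then $\min(\hat\tau,n-\hat\tau)/n\to0$ in probability.*

By Brownian scaling, the limit in (i) is also that of $\eta_*^2\xi(\eta_*)$. So $c_*\log\log n$ marks the point at which the univariate description of the mle ends.

## 4. Performance of the approximations

For $\eta=2.5$, expression (3.1) is approximately
$$0.1050/m+0.2675(d-1)(1/n+0.16/m).$$
The table compares it with the total variation distances simulated by FJK under estimated parameters (their Tables 1 and 2).

| $n$ | $\tau$ | $d=1$: (3.1) | $d=1$: FJK | $d=2$: (3.1) | $d=2$: FJK |
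|---|---|---|---|---|---|
| 100 | 20 | 0.0066 | 0.0082 | 0.0119 | 0.0126 |
| 100 | 30 | 0.0050 | 0.0057 | 0.0097 | 0.0099 |
| 100 | 40 | 0.0044 | 0.0050 | 0.0088 | 0.0075 |
| 100 | 50 | 0.0042 | 0.0044 | 0.0086 | 0.0075 |
| 60 | 20 | 0.0079 | 0.0086 | 0.0155 | 0.0157 |
| 60 | 30 | 0.0070 | 0.0076 | 0.0143 | 0.0146 |
| 40 | 20 | 0.0105 | 0.0105 | 0.0215 | 0.0233 |

The comparison is only illustrative. Formula (3.1) concerns the atom at zero, whereas the simulated distances involve all atoms and are measured from the closed form of FJK. For small $\eta$ the atom explains only part of the distance. For this large change, however, nearly all of the observed discrepancy matches the loss that Theorem 3.2 shows to be asymptotically unavoidable.

The results also bear on interval estimation. Let $\hat R=1-|\hat\Sigma_{\hat\tau}|/|\hat\Sigma_n|$, where $\hat\Sigma_n$ is the estimate with no split. Under the conditions of Theorem 3.1, Lemma 2 below shows that the usual plug-in estimate $\hat\eta^2=n\hat R/\{m_{\hat\tau}(1-\hat R)\}$ satisfies $\hat\eta\,\eta_*=\eta^2+o_P(1)$. The plug-in value therefore rises with $d/n$ while the relevant value falls. The same lemma shows that
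$$\hat\eta_*=\sqrt{n/m_{\hat\tau}}\;\frac{\hat R-d/n}{\{\hat R(1-\hat R)\}^{1/2}}$$
is consistent for $\eta_*$. By Theorem 3.1 and Lemma 3, the law of $\xi(\hat\eta_*)$ then estimates the law of $\hat\tau-\tau$ consistently in total variation.

## 5. Discussion

The known-parameter theory depends on the dimension only through $\eta$. With an unknown, unrestricted covariance matrix, each added coordinate has a price, and no estimator pays asymptotically less than the mle in the minimax sense of Theorem 3.2. For large $n$, (3.1) shows that an added coordinate raises the hit probability only if it raises $\eta^2$ by more than about $1/m+\eta^2/n$.

We have found the exact constant for the hit probability, but only the order for total variation. Theorem 3.3 concerns the mle alone, and leaves open the cases of bounded $k$ and of $k\sim c_*\log\log n$. All the proofs use Gaussianity.

## Appendix A

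### Proof of Theorem 3.1

Let $u_t$ be the unit vector obtained by centering and normalizing $(I(i>t))_{i\le n}$. Let $\Pi$ project onto the span of the $d$ centered columns of the data matrix, and put $R_t=|\Pi u_t|^2$. Then $|\hat\Sigma_t|=(1-R_t)|\hat\Sigma_n|$, so $\hat\tau$ maximizes $R_t$.

Whitening does not alter the span. We may therefore take the columns to be independent Gaussian vectors in a space of dimension $N=n-1$, with identity covariance and means $\theta_iu_\tau$, where $|\theta|^2=m\eta^2$. For later use we allow extra pure-noise dimensions, so that $n-1\le N\le2n$. In that case $(d-1)/n$ in (2.1) is to be read as $(d-1)/(N+1)$.

Put $u=u_\tau$. For $j\ne0$ write $u_{\tau+j}=\rho_ju+\sigma_jv_j$, with $v_j$ a unit vector orthogonal to $u$ and $\rho_j,\sigma_j>0$. Put $h_j=\sigma_j^2/\rho_j^2$. Let $n_+=n-\tau$ and $n_-=\tau$, the sign being that of $j$. From $\langle u_t,u_{t'}\rangle^2=t(n-t')/\{t'(n-t)\}$ for $t\le t'$, we obtain
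$$mh_j=\frac{|j|}{1-|j|/n_\pm},\qquad \sqrt{h_ih_j}\,\langle v_i,v_j\rangle=(h_i\wedge h_j)\,I(ij>0).\tag{A.1}$$
In particular, $\sigma_j^2\ge c|j|/n$.

**Lemma 1.** *Let $d<N$ and $r=R_\tau$. Then $r/(1-r)$ is distributed as a ratio $\chi^2_d(|\theta|^2)/\chi^2_{N-d}$ of independent variables, and*
$$\Pi=ee'+Q,\qquad e=\sqrt r\,u+\sqrt{1-r}\,V .$$
*Here $(V,Q)$ is independent of $r$, $V$ is a uniform unit vector in $u^\perp$, and given $V$, $Q$ is a uniform projection of rank $d-1$ in $\{u,V\}^\perp$. With $b_j=\langle V,v_j\rangle$ and $\omega_j=|Qv_j|^2$,*
$$R_{\tau+j}=(\rho_j\sqrt r+\sigma_j\sqrt{1-r}\,b_j)^2+\sigma_j^2\omega_j.\tag{A.2}$$

*Proof.* The law of $r$ is Hotelling's. Take $e=\Pi u/\sqrt r$. Then $Q=\Pi-ee'$ annihilates both $e$ and $u$. The orthogonal maps fixing $u$ preserve $r$ and the law of $\Pi$, and act transitively on the pairs $(V,Q)$. This gives the conditional law, and (A.2) follows. ∎

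Expanding (A.2),
$$R_{\tau+j}-r=2\rho_j\sigma_j\sqrt{r(1-r)}\,b_j-\sigma_j^2\{r-(1-r)b_j^2-\omega_j\}.\tag{A.3}$$

Assume now the conditions of Theorem 3.1. Constants depend only on $\varepsilon$. We write $\tilde O(x)$ for a quantity bounded by $Cx\log^Cn$; if it is random, the bound is to hold outside an event of probability $O(n^{-10})$. Put
$$L=\lceil\log^3n\rceil,\qquad g=\frac{d-1}{N-2},\qquad r_0=\frac{d+m\eta^2}{N+m\eta^2}.$$
Both $r_0-g$ and $1-r_0$ are bounded away from zero.

**Lemma 2.** *Outside an event of probability $O(n^{-10})$, we have $|r-r_0|\le n^{-1/2}\log n$ and $|\hat\tau-\tau|\le L$. Also, on a suitable probability space,*
$$\omega_j=\omega_j^0-gb_j^2+\tilde O(n^{-3/2}),\qquad 0<|j|\le L,$$
*where $(\omega_j^0)$ is independent of $(r,V)$ and each $\omega_j^0$ is ${\rm Beta}(\frac{d-1}2,\frac{N-1-d}2)$, with mean $g$. For $d=1$, $\omega_j^0=0$.*

*Proof.* Chi-square and beta tail bounds give the assertion about $r$. They also give $|b_j|\le n^{-1/2}\log n$ and $\omega_j\le g+\tilde O(n^{-1/2})$ for all $j$. By (A.3), $R_{\tau+j}\ge r$ then forces $\sigma_j\le Cn^{-1/2}\log n$, and hence $|j|\le C\log^2n$.

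Let $F$ be the span of the $v_j$ with $0<|j|\le L$, and let $b$ be the projection of $V$ on $F$. Then $|b|^2=\tilde O(1/n)$. The projections of these $v_j$ on $V^\perp$ have the same Gram matrix as the vectors $\tilde v_j=(I-bb')^{1/2}v_j\in F$. So we may take $\omega_j=|Q_0\tilde v_j|^2$, where $Q_0$ is independent of $(r,V)$ and is a uniform projection of rank $d-1$ in a fixed $(N-2)$-dimensional space containing $F$.

Apply the beta tail bound to an orthonormal basis of $F$ and to its pairwise sums. This shows that the quadratic form $Q_0-gI$ has norm $\tilde O(n^{-1/2})$ on $F$. Since $|\tilde v_j-v_j|\le|b|^2$ and $|\tilde v_j|^2=1-b_j^2$, the claim holds with $\omega_j^0=|Q_0v_j|^2$. ∎

The next lemma lets us work in a window of length $L$ without losing logarithmic factors.

**Lemma 3.** (a) *Let $T,T'$ be processes on $\mathbb Z$ that vanish at $0$. Let $\mathcal L_l,\mathcal L_l'$ be the laws of their restrictions to $0<|j|\le l$, and let $E_l=\{x:x_l\vee x_{-l}\ge0\}$. The total variation distance between their maximizers over $|j|\le L$ is at most $\sum_{l\le L}|\mathcal L_l-\mathcal L_l'|(E_l)$.*

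(b) *The function $a\mapsto P\{\xi(2a)\in S\}$ has two derivatives that are bounded uniformly in $S\subset\mathbb Z$ and in $a$ in compact subsets of $(0,\infty)$. Restricting the maximum to $|j|\le L$ changes the function and these derivatives by $O(e^{-cL})$. The same holds for $w(a)$.*

*Proof.* Let $I_l$ indicate that the maximizer over $|j|\le l$ lies in $S$. The difference $I_l-I_{l-1}$ depends only on the $l$th window, is bounded by one in absolute value, and vanishes off $E_l$. Summing over $l$ gives (a).

For (b), differentiate the Gaussian density in each term of the same sum. This multiplies the density by a polynomial whose $L^2$ norm is $O(l^C)$, while $P(E_l)\le2e^{-a^2l/2}$. Now use the Cauchy–Schwarz inequality. The one-sided case is identical. ∎

*Proof of part* (i). Condition on a value of $r$ with $|r-r_0|\le n^{-1/2}\log n$. Put
$$\Lambda=\frac{\sqrt{m(N-1)}}{2\sqrt{r(1-r)}}\asymp n,\qquad a=a(r)=\frac{\Lambda(r-g)}m,\qquad X_j=\sqrt{m(N-1)}\,\rho_j\sigma_jb_j .$$
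By (A.3) and Lemma 2, for $0<|j|\le L$,
$$\Lambda(R_{\tau+j}-r)=T_j+\tilde O(n^{-3/2}),\qquad T_j=X_j+\beta X_j^2/n+\zeta_j-a|j|.\tag{A.4}$$
Here $\beta=n\Lambda(1-r-g)/\{m(N-1)\}$ is bounded, and
$$\zeta_j=a(|j|-m\sigma_j^2)+\Lambda\sigma_j^2(\omega_j^0-g).$$
The vector $\zeta$ is independent of $X$, and
$$E\zeta_j=O(j^2/n),\qquad E\zeta_j^2=O(j^2/n),\qquad E|\zeta_j|^3=\tilde O(n^{-3/2}).$$

Let $\phi_l$ be the density of $(W(j))_{0<|j|\le l}$. Its inverse covariance matrix has norm at most $4$. We claim that, for $l\le L$, the law of $(T_j+a|j|)_{0<|j|\le l}$ is within $L^1$ distance $\tilde O(n^{-3/2})$ of
$$(1+\psi_l/n)\,\phi_l,\tag{A.5}$$
where $\psi_l$ is a polynomial of degree at most four with coefficients $O(l^C)$. There are three steps.

1. By (A.1), the covariance matrix $\Gamma$ of $X$ differs entrywise from that of $W$ by $O(l^2/n)$. As a linear image of a uniform point on a sphere, $X$ has density proportional to $\{1-x'\Gamma^{-1}x/(N-1)\}_+^{(N-3-2l)/2}$. The region $|x|>\log^5n$ is negligible. On its complement, Taylor expansion gives the form (A.5) with relative error $\tilde O(n^{-2})$.

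2. On that complement, the map $x_j\mapsto x_j+\beta x_j^2/n$ is a diffeomorphism. Changing variables adds $-\beta\sum_j\partial_j(x_j^2\phi_l)/\phi_l$ to $\psi_l$, with a further error $\tilde O(n^{-2})$.

3. Convolve with the law of $\zeta$ and use Taylor's formula in $L^1$. This adds
$$n\Big\{-\sum_jE\zeta_j\,\partial_j\phi_l+\tfrac12\sum_{i,j}E(\zeta_i\zeta_j)\,\partial_{ij}\phi_l\Big\}\Big/\phi_l$$
to $\psi_l$. The error is at most $Cl^C(E|\zeta|^3+E|\zeta|/n)=\tilde O(n^{-3/2})$.

This proves the claim. Take $l=L$, and note that differences of distinct coordinates of $W$ have bounded densities. Together with (A.4), this gives
$$P\{\text{two of the }nR_{\tau+j},\ |j|\le L,\text{ are within }x\}=\tilde O(x),\qquad x\ge n^{-3/2}.\tag{A.6}$$
Consequently the remainder in (A.4) changes the maximizer with probability $\tilde O(n^{-3/2})$.

By Lemma 3(a), (A.5) and the Cauchy–Schwarz inequality, the conditional law of $\hat\tau-\tau$ is within
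$$\frac Cn\sum_{l\ge1}l^Ce^{-a^2l/4}+\tilde O(n^{-3/2})=O(1/n)$$
of the law of $\xi(2a(r))$.

It remains to average over $r$. The delta method gives $E(r-r_0)=O(1/n)$ and $E(r-r_0)^2=O(1/n)$. Substitution gives
$$2a(r_0)=\sqrt{N/m}\,\frac{r_0-d/N}{\sqrt{r_0(1-r_0)}}+O(1/n)=\eta_*+O(1/n).\tag{A.7}$$
A second-order expansion in $r$, justified by Lemma 3(b), completes the proof. ∎

*Proof of part* (ii). If $d\to\infty$, the assertion follows from (i). By passing to subsequences, we may therefore assume that $d$ is fixed. Then $\omega_j^0=\tilde O(1/n)$ and $\omega_j=\omega_j^0+\tilde O(n^{-3/2})$.

Take independent variables $G$, $U$ and $D$, also independent of $\omega^0$, as follows: $G$ is standard Gaussian in $u^\perp$, $U\sim\chi_d^2(m\eta^2)$, and $D\sim{\rm Beta}(\frac{N-d}2,\frac{d-1}2)$, with $D=1$ if $d=1$. We may represent
$$V=G/|G|,\qquad r/(1-r)=U/(D|G|^2).$$
Put $A=\{U/(4mD)\}^{1/2}$, and now let $a=\eta/2$.

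Outside a negligible event, (A.2) shows that for $0<|j|\le L$ the inequality $R_{\tau+j}<r$ is equivalent to
$$1+\frac{\sqrt{h_j}\,\langle G,v_j\rangle}{2A\sqrt m}<\{1+h_j(1-\omega_j/r)\}^{1/2}.$$
Expanding the root and using (A.1), this becomes
$$Z_j<A|j|\Big(1-\frac{\omega_j^0}{r_0}-\frac{|j|}{4m}\Big)+\tilde O(n^{-3/2}),\tag{A.8}$$
where $Z_j=(1-|j|/n_\pm)\sqrt{mh_j}\,\langle G,v_j\rangle$. The Gaussian vector $Z$ is independent of $(A,\omega^0)$. Its covariance is $(|i|\wedge|j|-ij/n_\pm)I(ij>0)$.

With $z=(d-1)\{1/N+1/(m\eta^2)\}$, we have, up to errors $O(n^{-3/2})$,
$$E(A-a)=az/2,\quad E(A-a)^2=\frac1{4m},\quad E\omega_j^0/r_0=z,\quad \frac{\eta_*}2-a=-az/2 .$$

Let $H(x)=P\{W(j)<x_j,\ 0<|j|\le L\}$. We expand the probability of (A.8) about $H$ at $x_j=a|j|$. A small covariance perturbation $(\gamma_{ij})$ contributes $\frac12\sum\gamma_{ij}\partial_{ij}H$, by the heat equation. The partial derivatives of order at most four are bounded, so the total remainder is $\tilde O(n^{-3/2})$. By Lemma 3(b), the truncation at $L$ may be ignored. Writing $p=p(\eta)$ and evaluating $w$ and $\ell$ at $a$, there are four contributions.

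1. The means of $A$ and $\omega^0$ shift the slope by $-az/2$. They contribute $p(\eta_*)-p$.

2. The variance of $A$ contributes
$$\frac{(w^2)''}{8m}=\frac p{8m}(2\ell''+4\ell'^2).$$

3. Since $1/n_++1/n_-=1/m$, the covariance perturbation contributes
$$-\frac{ww''}{2m}=-\frac p{2m}(\ell''+\ell'^2).$$

4. The curvature of the boundary contributes $-\frac a{4m}\sum_jj^2\partial_jH$. Given $W(j)=a|j|$, the walk stays below the line strictly between $0$ and $j$ with probability $1/|j|$, by cyclic exchangeability. Apart from truncation, it follows that $\partial_jH=p\,|j|^{-3/2}\varphi(a\sqrt{|j|})$. Since $\ell''=-a\sum_{j\ge1}\sqrt j\,\varphi(a\sqrt j)$, the contribution is $p\ell''/(2m)$.

The last three terms sum to $p\ell''/(4m)=-\kappa(\eta)/m$. ∎

## Appendix B

### Proof of Theorem 3.2

We may assume that $d/n\to\gamma\in[0,\infty]$. Suppose first that $\gamma<1$. Then $\eta-\eta_*$ is $(d-1)/n$ times a positive continuous function of $(\eta,m/n,(d-1)/n)$. Since $p'$ is positive and continuous, $\Delta_n\asymp d/n$, and uniformly on $\Theta_n$,
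$$p(\eta)-p(\eta_*)+\kappa(\eta)/m=(1+o(1))\Delta_n .$$
Theorem 3.1(ii) therefore gives the upper bound for the hit probability. Theorem 3.1(i) and Lemma 3(b) give the upper bound for total variation. For $\gamma\ge1$ both upper bounds are trivial, because $\Delta_n\to p(\eta_0)$.

Total variation dominates the difference of the atoms at zero. So only the lower bound in the first assertion remains. Put $t_0=\lfloor\lambda n\rfloor$.

**The case $\gamma=0$.** Give $\tau$ the prior
$$\pi_t\propto\exp(-|t-t_0|/n^{2/3}),\qquad |t-t_0|\le n^{2/3}\log^2n .$$
Define $\eta_t$ by $m_t\eta_t^2=\nu^2$, where $\nu^2=m_{t_0}\eta_0^2$. Given $\tau=t$, let the rows of the data matrix be
$$Y_i'=\mu'+\{\eta_tI(i>t)e_1+Z_i\}'G^{-1}.$$
Here $e_1$ is the first coordinate vector, the $Z_i$ are standard Gaussian, $G$ is a $d\times d$ standard Gaussian matrix, and $\mu\sim N(0,M^2I)$, all independent. For large $n$, this prior is supported on $\Theta_n$.

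Let $M\to\infty$ with $n$ fixed. The sample mean becomes independent of $t$ and the centered data $Y_c$, in total variation. It thus suffices to bound the Bayes hit probability based on $Y_c$.

The two stacked matrices
$$\begin{pmatrix}Y_c\\ I_d\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\nu u_te_1'+Z_c\\ G\end{pmatrix}$$
have the same column span, and this span determines $Y_c$. Hence $Y_c$ is a function of the projection $\Pi$ in the model of Appendix A with $N=n-1+d$. We give the statistician all of $\Pi$.

When $\nu=0$, the first column has length $\chi_N$ and, given $\Pi$, a uniform direction in the range of $\Pi$. Averaging its likelihood ratio shows that, under a change at $t$, the density of $\Pi$ relative to the uniform law is
$$f_t=f(R_t),\qquad f(R)=e^{-\nu^2/2}\,E\exp(\nu\sqrt R\,\chi_N\,\upsilon).$$
Here $\upsilon$ is one coordinate of an independent uniform unit vector in $\mathbb R^d$. The function $x\mapsto\log f(x^2)$ is convex and increasing on $[0,1]$, and equals $-\nu^2/2$ at zero.

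Because $f_t$ is a likelihood ratio, $P_t(f_t<e^{-\nu^2/4})\le e^{-\nu^2/4}$. Outside this event, convexity yields
$$\log(f_{t'}/f_t)\ge\nu^2(R_{t'}-R_t)/8\qquad\text{whenever }R_{t'}\ge R_t.\tag{B.1}$$

Let $t'$ now be the maximizer of $R$ in this enlarged model, and let $t_B$ maximize $\pi_tf_t$. The Bayes rule $t_B$ exceeds the average hit probability of $t'$ by
$$\sum_t\pi_tE_t\Big[\Big(1-\frac{\pi_{t'}f_{t'}}{\pi_tf_t}\Big)I(t_B=t)\Big].$$
The integrand lies in $[0,1]$. At a cost $O(n^{-10})$, discard the values of $t$ within $L$ of the ends of the support, the event $|t'-t|>L$, and the event $f_t<e^{-\nu^2/4}$.

On what remains, $f_{t'}\ge f_t$ and $\pi_{t'}/\pi_t\ge e^{-\delta}$, where $\delta=Ln^{-2/3}$. So the integrand is at most $\delta$. It vanishes unless $t'\ne t$ and $\log(f_{t'}/f_t)\le\delta$. By (B.1) and (A.6), this has probability $\tilde O(\delta)$. The excess is therefore $\tilde O(n^{-4/3})=o(1/n)$.

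Theorem 3.1(ii), in the enlarged model, gives the hit probability of $t'$. Enlarging $N$ changes $\eta_*$ by $O(d^2/n^2)=o(d/n)$. The prior average of $p(\eta)-P(\tilde\tau=\tau)$ is thus at least $(1+o(1))\Delta_n$ for every estimator.

**The case $0<\gamma<1$.** We use the Hunt–Stein theorem in the following form [Kiefer (1957); Bondar and Milnes (1981)]. If a solvable Lie group preserves a dominated model and a loss with finitely many actions, the minimax risk over randomized rules equals that over invariant randomized rules.

Apply it to the maps $y\mapsto Ay+b$, with $A$ invertible and lower triangular. These preserve $\tau$, $\eta$ and $\Theta_n$. An invariant rule depends only on $\Pi_1,\dots,\Pi_d$, where $\Pi_i$ projects onto the first $i$ centered columns. Put $x_i(t)=1-|\Pi_iu_t|^2$, with $x_0(t)=1$.

Let $N=n-1$, and compute $r_0$ and $\eta_*$ at $(t_0,\eta_0)$. Define
$$\alpha=\frac{Nr_0}d-1>0,\qquad \bar x_i=1-\frac{r_0i}d,\qquad s_i=\frac\alpha{\bar x_i^2}.$$
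The $s_i$ are bounded. Direct calculation and a Riemann sum give
$$1+s_i\bar x_i=\frac{r_0(N-i)}{d\,\bar x_i},\qquad \sum_{l\le i}s_l=\frac{\alpha i}{\bar x_i}+O(1),\qquad N+\frac{\alpha i}{\bar x_i}=\frac{N-i}{\bar x_i}.\tag{B.2}$$

Fix $K$. Take $\Sigma=I$, let $\tau$ be uniform on $\{t_0+1,\dots,t_0+K\}$, and let the $\theta_i$ be independent $N(0,s_i)$. Since $\alpha d/\bar x_d=m_{t_0}\eta_0^2$, we have $\eta=\eta_0+O_P(n^{-1/2})$. The prior mass of $\Theta_n$ therefore tends to one.

Given $\tau=t$ and the earlier columns, the residual of column $i$ is a centered Gaussian vector in dimension $N-i+1$. Its covariance is $I+s_iyy'$, where $y=(I-\Pi_{i-1})u_t$. In dimension $q$, the direction $e$ of a centered Gaussian vector with covariance $\Omega$ has density $|\Omega|^{-1/2}(e'\Omega^{-1}e)^{-q/2}$ relative to the uniform law. Hence $(\Pi_1,\dots,\Pi_d)$ has density
$$f_t=\prod_{i=1}^d\frac{\{1+s_ix_{i-1}(t)\}^{(N-i)/2}}{\{1+s_ix_i(t)\}^{(N-i+1)/2}} .$$
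Up to a constant not depending on $t$,
$$\log f_t=\sum_{i<d}F_i(x_i(t))-\frac{N-d+1}2\log\{1+s_dx_d(t)\},\tag{B.3}$$
where
$$2F_i(x)=(N-i-1)\log(1+s_{i+1}x)-(N-i+1)\log(1+s_ix).$$

The variances $s_i$ were chosen to make the first sum locally flat. Indeed, $s_{i+1}-s_i=2s_ir_0/(d\bar x_i)+O(n^{-2})$. With the first identity in (B.2), this gives
$$F_i'(x)=\frac{s_i^2(\bar x_i-x)}{(1+s_ix)^2}+O(1/n),\qquad 0\le x\le1 .$$

Apply Lemma 1 to the first $i$ columns. By (B.2), chi-square tail bounds and a union bound, $\max_i|x_i(\tau)-\bar x_i|\to0$ in probability. For $|t-\tau|\le K$ we have $|x_i(t)-x_i(\tau)|\le2|u_t-u_\tau|=O(n^{-1/2})$. Moreover, by (A.3),
$$E|x_i(t)-x_i(\tau)|\le\sigma_{t-\tau}(N-1)^{-1/2}+\sigma_{t-\tau}^2=O(1/n).$$
The first sum in (B.3) therefore changes by $o_P(1)$ between $\tau$ and $t$. Expanding the last term and using (B.2) and (A.7),
$$\log\frac{f_t}{f_\tau}=\frac{Nr_0-d}{2r_0(1-r_0)}(R_t-R_\tau)+o_P(1)=\eta_*\Lambda(R_t-R_\tau)+o_P(1).$$

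Let $\bar\eta>0$ be the limit of $\eta_*$. By (A.4) and (A.5), these log likelihood ratios converge jointly to $\bar\eta W(t-\tau)-\bar\eta^2|t-\tau|/2$. The Bayes hit probability thus converges to
$$\frac1K\sum_{i=1}^KP\{W(j)<\bar\eta|j|/2\text{ for }1-i\le j\le K-i,\ j\ne0\}.$$
As $K\to\infty$, this tends to $p(\bar\eta)$. Since $\Delta_n\to p(\eta_0)-p(\bar\eta)$, the lower bound follows.

**The case $\gamma\ge1$.** The minimax loss is nondecreasing in $d$, because a randomized estimator can append pure-noise coordinates to its data. Apply the preceding case in dimension $\lfloor\gamma'n\rfloor$ and let $\gamma'\uparrow1$. Then $p(\bar\eta)\to0$, and the lower bound is $p(\eta_0)$. ∎

## Appendix C

### Proof of Theorem 3.3

Let $N=n-1$, $x=1/(1+s)$ and $J(y)=(y-1-\log y)/2$. Then $J(x)=1/c_*$, and $J$ decreases on $(0,1)$. By Lemma 1, $N(1-r)/k\to x$ in probability, and
$$I-\Pi=\bar e\bar e'+\sum_{i=2}^kV_iV_i',\qquad \bar e=\sqrt{1-r}\,u-\sqrt r\,V_1 .$$
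Here $(V_1,\dots,V_k)$ is a uniform orthonormal frame in $u^\perp$, independent of $r$.

Generate this frame by Gram–Schmidt from a Gaussian matrix. Since $k=o(N)$, all singular values of that matrix are $\sqrt N(1+o_P(1))$. By (A.1), the inner products of its columns with $\sqrt{h_j}\,v_j$ are the values $B(\tilde h_j)$ of a two-sided $k$-dimensional Brownian motion, where $\tilde h_j={\rm sign}(j)h_j$. Expanding $|(I-\Pi)u_{\tau+j}|^2$, and using $1-r\to0$, we obtain
$$\begin{aligned}(1+h_j)N(R_\tau-R_{\tau+j})={}&(1+o_P(1))|B(\tilde h_j)|^2-(x+o_P(1))kh_j\\&-(2\sqrt x+o_P(1))\sqrt k\,B_1(\tilde h_j),\end{aligned}\tag{C.1}$$
with all $o_P(1)$ terms uniform in $j$. Put $K(h)=|B(h)|^2/(k|h|)$.

*Proof of part* (i). Choose $y>x$ and $\epsilon>0$ such that $y+3\epsilon<1$ and, for large $n$, $kJ(y+3\epsilon)\ge(1+\epsilon)\log\log n$.

Suppose that $K(h)\le y$ for some $h\in[1,1+\epsilon]$. At the first such time, the conditional mean of $|B(1+\epsilon)|^2$ is at most $k(y+2\epsilon)$. By Markov's inequality, $|B(1+\epsilon)|^2\le k(y+3\epsilon)$ with conditional probability at least $\epsilon$. Chernoff's bound now gives
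$$P\Big\{\inf_{1\le h\le1+\epsilon}K(h)\le y\Big\}\le\epsilon^{-1}e^{-kJ(y+3\epsilon)}.$$
All the $h_j$ lie in $[1/n,Cn]$, which is covered by $O(\log n)$ rescaled copies of this interval. Hence $\min_jK(\tilde h_j)>y$ with probability tending to one.

Next, $\sup_{|h|\ge M/k}|B_1(h)|/(\sqrt k|h|)$ has the law of $\sup_{|z|\ge M}|W(z)/z|$, which tends to zero as $M\to\infty$. Dividing (C.1) by $kh_j$, we conclude that $kh_{\hat\tau-\tau}=O_P(1)$, where $h_0=0$.

On $|h|\le M/k$, Doob's inequality gives $|B(h)|^2=k|h|+o_P(1)$ uniformly. Put $z=k\tilde h_j=(1+o(1))kj/m$. On this range (C.1) becomes
$$N(R_{\tau+j}-R_\tau)=2\sqrt x\,W(z)-(1-x)|z|+o_P(1),\qquad W(z)=\sqrt k\,B_1(z/k).$$
The mesh of the grid of values of $z$ tends to zero. By the argmax theorem and Brownian scaling,
$$\frac km(\hat\tau-\tau)\Rightarrow\frac x{(1-x)^2}\arg\max_z\{W(z)-|z|/2\}.$$
Finally, (2.1) gives $\eta_*^2\sim k(1-x)^2/(mx)$. ∎

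*Proof of part* (ii). Fix $\epsilon_0>0$. The $h_j$ are bounded for $\epsilon_0n\le\tau+j\le(1-\epsilon_0)n$. Uniformly on this range, Doob's inequality and (C.1) give
$$N(R_\tau-R_{\tau+j})/k=(1-x)\sigma_j^2+o_P(1)\ge-o_P(1).\tag{C.2}$$

Choose $y\in(0,x)$ and $\epsilon>0$ with $kJ(y)\le(1-\epsilon)\log\log n$ for large $n$. Let $q=\lfloor\log n\rfloor$, and consider the indices $j>0$ for which $n-\tau-j$ is a power of $q$ not exceeding $\sqrt n$. Their number is asymptotic to $\log n/(2\log\log n)$. By (A.1), the corresponding times $h^{(1)}<h^{(2)}<\cdots$ tend to infinity and have successive ratios asymptotic to $q$.

Put $h^{(0)}=0$. The vectors
$$Z_i=\frac{B(h^{(i)})-B(h^{(i-1)})}{(h^{(i)}-h^{(i-1)})^{1/2}}$$
are independent and standard Gaussian. Since $k=O(\log\log n)$, a union bound gives $\max_i|B(h^{(i)})|/\sqrt{h^{(i)}}=O_P(\sqrt{\log\log n})$. Therefore, uniformly in $i$,
$$|B(h^{(i)})|/\sqrt{h^{(i)}}\le|Z_i|+O_P\big(\sqrt{\log\log n/q}\big)=|Z_i|+o_P(1).$$

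By Cramér's theorem, for large $n$,
$$P(|Z_i|^2\le ky)=e^{-k\{J(y)+o(1)\}}\ge(\log n)^{-1+\epsilon/2}.$$
With probability tending to one, some $i$ thus has $|Z_i|^2\le ky$. At the corresponding index $j$, (C.1) gives
$$N(R_\tau-R_{\tau+j})/k\le y-x+o_P(1).$$
Since $y<x$, comparison with (C.2) shows that $\hat\tau\notin[\epsilon_0n,(1-\epsilon_0)n]$ with probability tending to one. ∎
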